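# THE COVARIANCE BOUNDS THAT GIVE EXPONENTIAL RATES FOR ASSOCIATED VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Fix a centered distribution whose Laplace transform is finite near the origin, but not on the whole positive half-line. We determine the bounds $\operatorname{Cov}(X_1,X_{k+1})\le v(k)$ that force the means of every strictly stationary associated sequence with this marginal to converge exponentially fast. The size of $v$ plays no role. Exponential convergence is guaranteed if and only if $D=\{k: v(k)>0\}$ is not a set of recurrence, and the best factor in the Chernoff exponent, over all deviation levels, is the Motzkin density of $D$. Thus arbitrarily small covariances at the square lags may destroy the exponential rate, while covariances confined to the lags $j^2+1$ never do. The lower bound rests on a construction of associated events with a prescribed dependency graph. In general it cannot be obtained from increasing functions of independent variables.

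KEYWORDS: association, exponential inequalities, lower bounds, sets of recurrence.

AMS SUBJECT CLASSIFICATION (2020): 60F10, 60E15, 11B30.

## 1. Introduction

For independent and identically distributed variables, a Laplace transform that is finite near the origin makes fixed deviations of the mean exponentially unlikely. Under association, in the sense of Esary, Proschan, Walkup [2], one hopes to recover this by adding a bound on the covariances. Ioannides, Roussas [8] obtained an exponential type inequality for bounded variables, and Oliveira [17] extended it to variables with a Laplace transform. The exponent in [17] has order $n/(p_nc_n^2)$, where $p_n$ is a block length and $c_n\to+\infty$ a truncation level, so it is always $o(n)$. Improvements were given by Sung [22] and Xing, Yang, Liu [23]. Kallabis, Neumann [11] proved a Bernstein type inequality under covariance-based weak dependence, and Henriques, Oliveira [7] studied large deviations for bounded associated variables. In the opposite direction, it is known that a Laplace transform and little or no correlation need not give an exponent of order $n$. See Lesigne, Volný [14] for martingales and Nicol, Török [16] for expanding maps.

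The present article decides exactly which pointwise covariance bounds allow the exponent in [17] to be improved to order $n$. The marginal may be any centered distribution whose Laplace transform is finite near the origin and infinite at some positive point, such as a centered exponential or gamma law. The answer depends only on the set $D$ of lags at which a nonzero covariance is permitted. Let $\mu$ be the supremum of the densities of sets of integers with no difference in $D$. We show that the Chernoff bound of the independent case holds with its exponent multiplied by $\mu$, and that no larger factor works at all deviation levels, however small the covariances on $D$ are required to be. When $\mu=0$, that is, when $D$ is a set of recurrence, there is a single sequence for which all fixed upward deviations have probability $e^{-o(n)}$. Under lower bounds on the tail and on the permitted covariances, we also estimate this $o(n)$.

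The upper bound is an application of Janson's [9] fractional colouring argument. The contribution here is the lower bound. The usual way to produce a large deviation is to let one rare cause raise many variables at once. This makes those variables pairwise correlated, so it requires a large set with all its differences in $D$. A set of recurrence may offer nothing of the kind: if $D$ is the set of cubes, no three variables can be pairwise correlated. In that case we show that increasing functions of independent variables always satisfy the Chernoff bound with the factor $1/2$, so a different source of association is needed.

We prescribe the probabilities of all intersections of a family of events and recover their law by inclusion–exclusion, a device familiar from Shearer [21]. The main step is to prove that this law is associated. It examines minimal unions of minimal members of two increasing families. A similar choice appears in Kahn [10], who proved that associated Bernoulli variables need not be increasing functions of finitely many independent ones.

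Section 2 fixes the notation and section 3 proves the upper bounds. Section 4 constructs finite associated blocks, which section 5 assembles into a stationary sequence. Section 6 contains the main theorems and examples.

## 2. Notation and preliminary results

A family of variables is associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. We use the following facts from [2]. A single variable is associated. Association is preserved by taking unions of independent families, by applying nondecreasing functions, by changing all signs, and by limits in distribution. We also need the following consequence of Newman's inequality for characteristic functions.

**Lemma 2.1** (Newman, Wright [15])**.** *Square integrable associated variables that are pairwise uncorrelated are mutually independent.*

Write $[N]=\{1,\dots,N\}$ and $S_n=X_1+\dots+X_n$. For a distribution function $F$ put $\overline F=1-F$ and

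$$\Lambda(t)=\log\int e^{tz}\,F(dz),\qquad I(x)=\sup_{t\ge0}\big(tx-\Lambda(t)\big),\qquad \delta=\sup\{t\ge 0:\Lambda(t)<\infty\}.$$

We consider two assumptions.

**(L)** $F$ has mean zero and $\Lambda$ is finite in a neighbourhood of the origin.

**(E)** $\delta<+\infty$.

Under (L) we have $\Lambda\ge0$ and $I(x)>0$ for every $x>0$. Under (L) and (E), the function $\overline F$ is everywhere positive and

$$\liminf_{h\to+\infty}\frac1h\log\frac1{\overline F(h)}=\delta,\qquad \lim_{x\to+\infty}\frac{I(x)}x=\delta. \tag{1}$$

Indeed, Markov's inequality shows that the lower limit is at least $\delta$, and a larger value would make $\Lambda$ finite beyond $\delta$. The second statement follows from $tx-\Lambda(t)\le I(x)\le\delta x$ for $0\le t<\delta$ and $x>0$.

A *covariance bound* is any function $v:\{1,2,\dots\}\to[0,+\infty]$, not necessarily monotone. Throughout,

$$D=\{k\ge1: v(k)>0\}.$$

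Let $\mathcal A(F,v)$ be the class of strictly stationary associated sequences $X_1,X_2,\dots$ with marginal $F$ such that

$$\operatorname{Cov}(X_1,X_{k+1})\le v(k),\qquad k\ge1 .$$

A set of integers is *$D$-free* if no two of its elements differ by a member of $D$. For a finite set $A$, let $\alpha(A)$ be the largest size of a $D$-free subset of $A$, and put $\alpha_N=\alpha([N])$. The sequence $\alpha_N$ is subadditive, so

$$\mu=\lim_{N\to\infty}\frac{\alpha_N}N$$

exists. This is the density in Motzkin's problem on missing differences (Cantor, Gordon [1]). The set $D$ is called a *set of recurrence*, or an intersective set, if $\mu=0$. The squares form such a set (Furstenberg [5], Sárközy [20]), and so do the cubes (see Kamae, Mendès France [12]). If $D$ contains no multiple of some integer $m\ge1$, then $\mu\ge1/m$.

## 3. Controlling the sums from above

**Proposition 3.1.** *Assume (L). Every sequence in $\mathcal A(F,v)$ satisfies, for $n\ge1$ and $x>0$,*

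$$\mathrm P(S_n>nx)\le\exp\Big(-\max\Big\{\mu n,\frac{\alpha_n}2\Big\}\,I(x)\Big). \tag{2}$$

*Proof:* We follow Janson [9]. Let $A\subset[M]$ be $D$-free with $\alpha_M$ elements. Consider the $K=M+n-1$ sets

$$J_s=(A+s)\cap[n],\qquad 1-M\le s\le n-1 .$$

Each point of $[n]$ lies in exactly $\alpha_M$ of them. By Lemma 2.1, the variables indexed by any one $J_s$ are independent. With $\beta=\alpha_M/K$, Hölder's inequality gives, for $t\ge0$,

$$\mathbb E\,e^{t\beta S_n}\le\prod_s\Big(\mathbb E\exp\Big(t\sum_{i\in J_s}X_i\Big)\Big)^{1/K}=e^{\beta n\Lambda(t)} .$$

Hence $\mathrm P(S_n>nx)\le e^{-\beta nI(x)}$. Letting $M\to\infty$ gives the first term in the maximum, and $M=n$ gives the second. ∎

The next result shows where counterexamples cannot be found. Let $\omega$ be the supremum of the sizes of sets of integers whose positive differences all lie in $D$.

**Proposition 3.2.** *Assume (L) and $\omega<\infty$. Suppose that a sequence in $\mathcal A(F,v)$ has the form $X_i=f_i(\xi_1,\xi_2,\dots)$, where the $\xi_l$ are independent real variables and the $f_i$ are measurable and coordinatewise nondecreasing. Then, for $n\ge1$ and $x>0$,*

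$$\mathrm P(S_n>nx)\le e^{-nI(x)/\omega}.$$

*Proof:* Write $\mathbb E(X_i\mid\xi_l)=g_{i,l}(\xi_l)$, with $g_{i,l}$ nondecreasing. Let $K_l$ be the set of indices $i$ for which this variable is not almost surely constant. Conditioning on $\xi_l$ and using the association of the remaining variables,

$$\operatorname{Cov}(X_i,X_j)\ge\operatorname{Cov}\big(g_{i,l}(\xi_l),g_{j,l}(\xi_l)\big).$$

Two nondegenerate nondecreasing functions of the same real variable have strictly positive covariance. So all positive differences of $K_l$ lie in $D$, and $|K_l|\le\omega$.

Let $X_i'$ be obtained from $X_i$ by replacing $\xi_l$ with an independent copy $\xi_l'$. By monotonicity,

$$\mathbb E|X_i-X_i'|=\mathbb E|g_{i,l}(\xi_l)-g_{i,l}(\xi_l')|,$$

which vanishes if $i\notin K_l$. Therefore $Y_{i,m}=\mathbb E(X_i\mid\xi_1,\dots,\xi_m)$ is almost surely a function of those $\xi_l$, $l\le m$, for which $i\in K_l$.

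Finner's inequality [4] states that $\mathbb E\prod_i Z_i^{1/\omega}\le\prod_i(\mathbb EZ_i)^{1/\omega}$ when the $Z_i$ are nonnegative functions of finitely many independent variables, each of which enters at most $\omega$ of the functions. Together with Jensen's inequality it gives

$$\mathbb E\exp\Big(\frac t\omega\sum_{i=1}^nY_{i,m}\Big)\le e^{n\Lambda(t)/\omega}.$$

Let $m\to\infty$, using martingale convergence and Fatou's lemma, and apply Markov's inequality. ∎

## 4. Constructing the associated blocks

Fix $N\ge1$ and $\tau\in(0,1]$. Join two points of $[N]$ by an edge if they differ by a member of $D$, and let $\kappa(A)$ be the number of connected components of the graph induced on $A\subset[N]$. Two subsets are *separated* if they are disjoint and no edge joins them. Otherwise they *touch*. Define

$$\theta=e^{-4N},\qquad q(A)=\theta^{|A|}\,2^{-\kappa(A)}\,\tau^{\alpha(A)},\qquad A\subset[N]. \tag{3}$$

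The last factor is the one needed for the lower bound. The first two will make $q$ the family of intersection probabilities of an associated law.

We have $q(\emptyset)=1$ and

$$q(B)\le2^N\theta\,q(A)\qquad\text{if }A\subsetneq B, \tag{4}$$

$$q(A)q(B)=q(A\cup B)\qquad\text{if $A$ and $B$ are separated}, \tag{5}$$

$$q(A)q(B)\le\tfrac12\,\theta^{|A\cap B|}\,q(A\cup B)\qquad\text{if $A$ and $B$ touch}. \tag{6}$$

Here (4) holds because $\alpha$ is monotone and $0\le\kappa\le N$. Identity (5) holds because cardinality, $\kappa$ and $\alpha$ are additive over separated sets. For (6), use $\alpha(A\cup B)\le\alpha(A)+\alpha(B)$ and note that touching sets satisfy $\kappa(A\cup B)\le\kappa(A)+\kappa(B)-1$.

**Lemma 4.1.** *There is a random subset $R$ of $[N]$ such that $\mathrm P(A\subset R)=q(A)$ for every $A\subset[N]$. It satisfies*

$$\mathrm P(i\in R)=\tfrac12e^{-4N}\tau,\qquad \mathrm P(R=[N])\ge e^{-5N^2}\tau^{\alpha_N}. \tag{7}$$

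*If $i\ne j$ and $|i-j|\notin D$, the events $\{i\in R\}$ and $\{j\in R\}$ are independent.*

*Proof:* Put $\pi(A)=\sum_{B\supset A}(-1)^{|B\setminus A|}q(B)$. By (4), $\pi(A)\ge(1-4^N\theta)q(A)>0$. Möbius inversion gives $\sum_{B\supset A}\pi(B)=q(A)$, and the case $A=\emptyset$ shows that $\pi$ is a probability distribution. Let $R$ have this distribution. The other assertions follow from (3) and (5). ∎

**Lemma 4.2.** *The indicators of the events $\{i\in R\}$, $i\in[N]$, are associated.*

*Proof:* A nondecreasing function of $R$ is a constant plus a nonnegative combination of indicators of increasing families of sets. It therefore suffices to show that

$$\Gamma=\mathrm P(R\in\mathcal U\cap\mathcal V)-\mathrm P(R\in\mathcal U)\,\mathrm P(R\in\mathcal V)\ge0$$

for all nonempty increasing families $\mathcal U,\mathcal V$ of subsets of $[N]$. Call their minimal members *generators*. A *generator pair* consists of a generator of $\mathcal U$ and a generator of $\mathcal V$, in this order.

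*Expanding the covariance.* For $C\subset[N]$, multiplying out the product below gives coefficients $a_A$, not depending on $C$, such that

$$\mathbf 1_{\mathcal U}(C)=1-\prod_{A_0\text{ generator of }\mathcal U}\big(1-\mathbf 1_{\{A_0\subset C\}}\big)=\sum_{A\subset C}a_A .$$

The coefficient $a_A$ vanishes unless $A$ is a union of one or more generators, and equals $1$ if $A$ is a generator. Möbius inversion gives $|a_A|\le2^{|A|}$, so $\sum_A|a_A|\le3^N$. Define $b_B$ in the same way from $\mathcal V$. Then

$$\Gamma=\sum_{A,B}a_Ab_B\,\Delta(A,B),\qquad \Delta(A,B)=q(A\cup B)-q(A)q(B). \tag{8}$$

Call $(A,B)$ *active* if $a_Ab_B\ne0$ and $A$ touches $B$. By (5), only active pairs contribute to (8). By (6), they satisfy $0\le\Delta(A,B)\le q(A\cup B)$.

Let $\mathcal W$ be the family of unions of touching generator pairs, and let $\mathcal W_0$ be the family of its minimal members. If $(A,B)$ is active, some $i\in A$ and $j\in B$ are equal or adjacent. Choosing generators with $i\in A_0\subset A$ and $j\in B_0\subset B$ shows that $A\cup B$ contains a member of $\mathcal W$, hence one of $\mathcal W_0$. In particular $\Gamma=0$ if $\mathcal W$ is empty. Otherwise put

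$$q^*=\max_{W\in\mathcal W_0}q(W).$$

*Pairs whose union is not in $\mathcal W_0$.* The union of such an active pair strictly contains a member of $\mathcal W_0$. By (4), the total contribution of these pairs to (8) has absolute value at most

$$9^N\cdot2^N\theta\,q^*=(18e^{-4})^Nq^*\le q^*/3. \tag{9}$$

*Pairs whose union is in $\mathcal W_0$.* Fix $W\in\mathcal W_0$, and let $T(W)$ be the contribution of the active pairs with union $W$. We show that

$$T(W)\ge q(W)/2. \tag{10}$$

We first claim that every generator pair contained in $W$ touches and has union $W$. At least one such pair touches, and by minimality every touching one has union $W$. Let $(A_0,B_0)$ be a touching one, and let $B_1\subset W$ be a generator of $\mathcal V$ other than $B_0$. Since $B_1\not\subset B_0$, it has a point in $W\setminus B_0\subset A_0$. So $(A_0,B_1)$ also touches. By symmetry, the first member of a touching pair may also be replaced by any generator of $\mathcal U$ contained in $W$. Two replacements reach any generator pair contained in $W$, which proves the claim.

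It follows that every pair $A,B\subset W$ with $a_Ab_B\ne0$ is active and has union $W$. As $W\in\mathcal U\cap\mathcal V$, we have $\sum_{A\subset W}a_A=\sum_{B\subset W}b_B=1$. Therefore

$$T(W)=q(W)-\sum_{A,B\subset W}a_Ab_B\,q(A)q(B). \tag{11}$$

Suppose first that some generator pair $(A_0,B_0)$ contained in $W$ is disjoint. By the claim, any generator $B_1\subset W$ of $\mathcal V$ contains $W\setminus A_0=B_0$, so $B_1=B_0$. Likewise, $A_0$ is the only generator of $\mathcal U$ contained in $W$. The sum in (11) then reduces to $q(A_0)q(B_0)$, which is at most $q(W)/2$ by (6).

Otherwise, every pair contributing to that sum intersects. By (6), the sum has absolute value at most $9^N\theta\,q(W)/2\le q(W)/2$. This proves (10) in both cases.

Combining (9) and (10) gives $\Gamma\ge q^*/2-q^*/3>0$. ∎

## 5. Building the stationary sequence

We now superpose independent blocks of all lengths and positions, and use a quantile transformation to obtain the prescribed marginal.

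**Proposition 5.1.** *Let $F$ have mean zero and finite fourth moment $m_4$. Let $0<h_1\le h_2\le\cdots$ be such that $\tau_N=\overline F(h_N)\in(0,1/2]$ for every $N$. There is a strictly stationary, ergodic and associated sequence with marginal $F$ such that*

$$\operatorname{Cov}(X_1,X_{k+1})=0,\qquad k\ge1,\ k\notin D, \tag{12}$$

$$\operatorname{Cov}(X_1,X_{k+1})\le3m_4^{1/2}\tau_k^{1/4},\qquad k\ge1, \tag{13}$$

$$\mathrm P(X_1>h_N,\dots,X_N>h_N)\ge e^{-5N^2}\tau_N^{\alpha_N},\qquad N\ge1. \tag{14}$$

*Proof:* For $N\ge1$ and $s\in\mathbb Z$, let $R_{N,s}\subset[N]$ have the law of Lemma 4.1 with $\tau=\tau_N$. Let $V_i$, $i\in\mathbb Z$, be uniform on $(0,1)$. Take all these objects independent.

Say that $i$ is *marked at level $N$* if $i-s\in R_{N,s}$ for some $s$. Only the values $i-N\le s\le i-1$ matter. By (7), this event has positive probability, at most $Ne^{-4N}\tau_N\le2^{-N}\tau_N$. Let $L_i$ be the highest level at which $i$ is marked, with $L_i=0$ if there is none. It is almost surely finite. The numbers $r_l=\mathrm P(L_i\ge l)$ decrease strictly from $r_0=1$ to $0$, and

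$$r_N\le\sum_{l\ge N}2^{-l}\tau_l\le\tau_N,\qquad N\ge1. \tag{15}$$

With $F^{-1}(u)=\inf\{z:F(z)\ge u\}$, define

$$\Phi(l,u)=F^{-1}\big(1-r_l+u(r_l-r_{l+1})\big),\qquad X_i=\Phi(L_i,V_i).$$

At $(L_i,V_i)$ the argument of $F^{-1}$ is uniform on $(0,1)$, so $X_i$ has distribution $F$. The sequence is obtained by applying a fixed function to the shifts of an independent and identically distributed sequence. Hence it is strictly stationary and ergodic.

Define $X_i^{(J)}$ with the same function $\Phi$, but using only the marks of levels at most $J$. Since $\Phi$ is nondecreasing in both arguments, Lemma 4.2 shows that the $X_i^{(J)}$ are associated. Almost surely $X_i^{(J)}=X_i$ for large $J$, so the $X_i$ are associated.

Let $k\notin D$. For each $(N,s)$, the events $\{1-s\in R_{N,s}\}$ and $\{k+1-s\in R_{N,s}\}$ are independent, either by Lemma 4.1 or because one of them is empty. Different blocks are independent, so $L_1$ and $L_{k+1}$ are independent. This gives (12).

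For (13), put $Y=X_1^{(k)}$. It depends only on $V_1$ and the blocks $R_{N,s}$ with $N\le k$ and $s\le0$. None of these enters $X_{k+1}$, so $Y$ is independent of $X_{k+1}$. It is also independent of the event $E=\{L_1>k\}$, and $Y=X_1$ outside $E$. Since $\mathrm P(E)\le\tau_k\le1/2$, we get $\mathbb EY^2\le2\,\mathbb EX_1^2$. Therefore

$$\begin{aligned}\operatorname{Cov}(X_1,X_{k+1})&=\mathbb E\big((X_1-Y)X_{k+1}\big)\le m_4^{1/4}\big(\|X_1\mathbf 1_E\|_2+\|Y\mathbf 1_E\|_2\big)\\&\le m_4^{1/2}\big(\tau_k^{1/4}+(2\tau_k)^{1/2}\big)\le3m_4^{1/2}\tau_k^{1/4}.\end{aligned}$$

Finally, if $R_{N,0}=[N]$ then $L_i\ge N$ for every $i\in[N]$. By (15), the argument of $F^{-1}$ then exceeds $1-\tau_N=F(h_N)$, so $X_i>h_N$. Now (14) follows from (7). ∎

**Lemma 5.2.** *Consider the sequence of Proposition 5.1 and let $y>x>0$. There is $n_0$ with the following property. If $n\ge n_0$, $N\ge1$, and $\ell=\lceil ny/(Nh_N)\rceil$ satisfies $\ell N\le n$, then*

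$$\mathrm P(S_n>nx)\ge\frac12\exp\Big(-\ell\Big(5N^2+\alpha_N\log\frac1{\tau_N}\Big)\Big). \tag{16}$$

*Consequently, if $h_N\ge N^2$ for all $N$, then for every $x>0$,*

$$\liminf_{n\to\infty}\frac1n\log\mathrm P(S_n>nx)\ge-x\,\liminf_{N\to\infty}\frac{\alpha_N}{N}\,\frac{\log(1/\tau_N)}{h_N}. \tag{17}$$

*Proof:* By the ergodic theorem, $\max_{r\le n}|S_r|/n\to0$ almost surely. Choose $n_0$ so that $\mathrm P(S_r\ge-(y-x)n)\ge1/2$ whenever $n\ge n_0$ and $0\le r\le n$.

Consider the $\ell$ events

$$\{X_i>h_N\text{ for }(j-1)N<i\le jN\},\qquad j=1,\dots,\ell,$$

together with $\{S_n-S_{\ell N}\ge-(y-x)n\}$. On their intersection, $S_n>\ell Nh_N-(y-x)n\ge nx$. All these events are increasing, so by association their intersection has probability at least the product of their probabilities. Stationarity and (14) give (16).

Now fix $N$ with $h_N>y$. Then $\ell/n\to y/(Nh_N)$, and $\ell N\le n$ for large $n$. The left side of (17) is thus at least

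$$-y\Big(\frac{5N}{h_N}+\frac{\alpha_N}N\,\frac{\log(1/\tau_N)}{h_N}\Big).$$

Let $N\to\infty$ along a subsequence attaining the lower limit, and then let $y\downarrow x$. ∎

## 6. Main results

**Theorem 6.1.** *Assume (L) and (E), and let $v$ be any covariance bound.*

*(i) Every sequence in $\mathcal A(F,v)$ satisfies $\mathrm P(S_n>nx)\le e^{-\mu nI(x)}$ for all $n\ge1$ and $x>0$.*

*(ii) There is an ergodic sequence in $\mathcal A(F,v)$ such that, for every $x>0$,*

$$\liminf_{n\to\infty}\frac1n\log\mathrm P(S_n>nx)\ge-\mu\,\delta\,x. \tag{18}$$

*(iii) If $\beta>\mu$, then for every sufficiently large $x$ the sequence in (ii) satisfies $e^{\beta nI(x)}\,\mathrm P(S_n>nx)\to+\infty$. So the factor $\mu$ in (i) cannot be increased.*

*Proof:* Part (i) is contained in Proposition 3.1.

By (1), for each $N$ there are arbitrarily large $h$ with $\log(1/\overline F(h))\le(\delta+1/N)h$. We may therefore choose an increasing sequence $h_N\ge N^2$ such that $\tau_N=\overline F(h_N)$ satisfies

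$$0<\tau_N\le\frac12,\qquad\log\frac1{\tau_N}\le\Big(\delta+\frac1N\Big)h_N,\qquad 3m_4^{1/2}\tau_N^{1/4}\le v(N)\ \text{ if }N\in D.$$

By (12) and (13), the sequence of Proposition 5.1 belongs to $\mathcal A(F,v)$, and (17) gives (18).

Part (iii) follows because, by (1), $\beta I(x)>\mu\delta x$ for large $x$. ∎

**Corollary 6.2.** *Under (L) and (E), the following are equivalent.*

*(a) For every sequence in $\mathcal A(F,v)$ and every $\varepsilon>0$, there are $C,c>0$ such that $\mathrm P(|S_n|>n\varepsilon)\le Ce^{-cn}$ for all $n$.*

*(b) Every sequence in $\mathcal A(F,v)$ satisfies such a bound for at least one $\varepsilon>0$.*

*(c) The set $\{k:v(k)>0\}$ is not a set of recurrence.*

*Proof:* If (c) holds, Proposition 3.1 applied to $X_i$ and to $-X_i$ gives (a). Clearly (a) implies (b). If (c) fails, then $\mu=0$ and (18) contradicts (b). ∎

For instance, exponential rates hold whenever the covariances vanish outside $\{j^2+1:j\ge1\}$, a set containing no multiple of $3$. They can fail under every bound that is positive on the squares.

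The covariance condition (6) of [17] bounds the sum of the covariances beyond the lag $p_n$ by a positive number depending on $n$. If $p_n\to\infty$, each lag occurs in only finitely many of these sums, so the condition is implied by a sufficiently small positive $v$. Our examples can therefore be made to satisfy it for any such choice of block lengths and truncation levels, with their correlations confined to any given set of recurrence.

We next estimate the loss in the exponent. The assumption on $v$ below covers geometric decrease on $D$.

**Theorem 6.3.** *Assume (L). Suppose that, for some $b>0$, we have $\overline F(h)\ge e^{-bh}$ for all large $h$ and $v(k)\ge e^{-bk^2}$ for all $k\in D$. There are a constant $C$, depending only on $F$ and $b$, and an ergodic sequence in $\mathcal A(F,v)$ such that, for every $x>0$ and all large $n$,*

$$\exp\Big(-C(1+x)\,n^{2/3}\alpha_{\lfloor n^{1/3}\rfloor}\Big)\le\mathrm P(S_n>nx)\le\exp\Big(-\frac12\alpha_nI(x)\Big). \tag{19}$$

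*The upper bound holds for every sequence in $\mathcal A(F,v)$.*

*Proof:* The upper bound follows from (2). By (L), there is $a>0$ such that $\overline F(h)\le e^{-ah}$ for large $h$. Take $H\ge1$ so large that both tail bounds hold for $h\ge H$, that $\overline F(H)\le1/2$, and that

$$3m_4^{1/2}e^{-aHk^2/4}\le e^{-bk^2},\qquad k\ge1.$$

Proposition 5.1 with $h_N=HN^2$ gives a sequence in $\mathcal A(F,v)$.

Apply (16) with $y=2x$ and $N=\lfloor n^{1/3}\rfloor$. Since $n\le8N^3$, we have $\ell\le1+16x$, so $\ell N\le n$ for large $n$. Moreover,

$$5N^2+\alpha_N\log(1/\tau_N)\le(5+bH)N^2\alpha_N .$$

This gives the lower bound, the factor $1/2$ being absorbed by the choice of $C$. ∎

Under these assumptions, and for fixed $x>0$, some sequence in the class has $\mathrm P(S_n>nx)\ge\exp(-n^{1-c})$ for some $c>0$ and all large $n$ if and only if $\alpha_N=O(N^{1-c'})$ for some $c'>0$. A power loss in the exponential inequality is thus equivalent to a power saving for $D$-free sets.

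In the next two examples, $F$ is the centered exponential law, so that $I(x)=x-\log(1+x)$. We take $v(k)=e^{-k}$ on $D$ and $v(k)=0$ elsewhere.

**Example 6.4.** Let $D$ be the set of positive cubes. Since a sum of two positive cubes is never a cube, $\omega=2$. By Proposition 3.2, every member of $\mathcal A(F,v)$ made of increasing functions of independent variables satisfies

$$\mathrm P(S_n>nx)\le e^{-nI(x)/2}.$$

Yet $\mu=0$, so the class contains a sequence with $\mathrm P(S_n>nx)=e^{-o(n)}$ for every $x>0$. The preprint of Fan, Lott, Magyar, Matolcsi, Ruzsa [3] gives $\alpha_N=O(N^{59/60+\eta})$ for every $\eta>0$. With this estimate, the sequence of Theorem 6.3 satisfies $\mathrm P(S_n>nx)\ge\exp(-n^{179/180+\eta})$ for large $n$.

Nor can a counterexample have the form $X_i=f(G_i)$, with $f$ nondecreasing and $G_i$ a stationary standard Gaussian sequence with correlations $\rho(k)\ge0$. The Hermite expansion gives $\operatorname{Cov}(X_1,X_{k+1})\ge(\mathbb E\,G_1f(G_1))^2\rho(k)$, so $r=\sum_{k\in\mathbb Z}\rho(k)$ is finite. The inequality $\mathbb E\prod_i|g_i(G_i)|\le\prod_i\|g_i(G_1)\|_r$ of Klein, Landau, Shucker [13] then yields the bound $e^{-nI(x)/r}$.

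**Example 6.5.** Let $D$ be the set of positive squares. Ruzsa [19] proved that $\alpha_N\ge cN^{0.733}$, so every member of the class satisfies $\mathrm P(S_n>nx)\le\exp(-c'n^{0.733}I(x))$. Green, Sawhney [6] proved that $\alpha_N\le Ne^{-c\sqrt{\log N}}$ for large $N$. By Theorem 6.3, some member therefore satisfies, for large $n$,

$$\mathrm P(S_n>nx)\ge\exp\big(-ne^{-c''\sqrt{\log n}}\big).$$

The estimate $\alpha_N=O(N^{1-c})$ announced in [18] would improve this to $\exp(-n^{1-c''})$ for some $c''>0$.

Assumption (E) was used to obtain an example with a prescribed marginal. If the marginal may be chosen, requiring a Laplace transform on the whole line does not restore the exponential rate.

**Proposition 6.6.** *Suppose that $\{k:v(k)>0\}$ is a set of recurrence. There are a centered $F$, with $\Lambda(t)<\infty$ for all real $t$, and a sequence in $\mathcal A(F,v)$ such that $n^{-1}\log\mathrm P(S_n>nx)\to0$ for every $x>0$.*

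*Proof:* Choose integers $z_1<z_2<\cdots$ with $z_N>N^2$, so large that

$$\tau_N=\exp\big(-z_N\sqrt{N/\alpha_N}\big)$$

is decreasing. Let $Z$ take values in $\{0,z_1,z_2,\dots\}$, with $\mathrm P(Z\ge z_N)=\tau_N$, and let $F$ be the distribution of $Z-\mathbb EZ$. Since $N/\alpha_N\to\infty$, all exponential moments are finite.

As $\tau_N\le e^{-z_N}$, we have $\tau_N\le1/2$ and $0<\mathbb EZ\le\sum_{z\ge1}ze^{-z}<1$. For the same reason, $m_4$ is bounded by an absolute constant. We may therefore also require, when choosing the $z_N$, that $3m_4^{1/2}\tau_N^{1/4}\le v(N)$ for $N\in D$.

Put $h_N=z_N-1$, so that $\overline F(h_N)=\tau_N$. The sequence of Proposition 5.1 lies in $\mathcal A(F,v)$. The expression under the lower limit on the right of (17) is at most $2\sqrt{\alpha_N/N}$, which tends to zero. ∎

Some questions are not settled here. When $\mu>0$, Theorem 6.1 places the worst exponential rate at a fixed level $x$ between $\mu I(x)$ and $\mu\delta x$, and these agree only asymptotically, as $x\to\infty$. When $\mu=0$, the two exponents in (19) may have different orders. Finally, we do not characterize the covariance bounds that give exponential rates for a prescribed marginal with $\delta=+\infty$, such as a bounded one.
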